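# On the Joint Recovery of Communities and Their Features under Arbitrary Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider exact recovery of K communities and their binary features from a stochastic block model graph and noisy, partially observed ratings, when the target is known to lie in a constraint space. The information-theoretic limit has been studied for open constraint spaces and for a few special structures. We characterize it for every constraint space, in the regime where both the communities and the features can be the bottleneck. The limit is determined by how widely a reversible random walk on the constraint space can spread its steps, and the worst-case error jumps there from 0 to 1. Consequently, not knowing which of $n^{o(1)}$ constraints holds costs nothing, and under a linear constraint the feature limit is given by an erasure threshold. For permutation-invariant constraints we obtain a closed formula. One polynomial-time algorithm attains it for all such constraints without being told the constraint.**

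***Index Terms*—Community recovery, Stochastic Block Model, Matrix completion, Sharp thresholds, Spread measures**

## I. Introduction

A recommendation system that observes a social graph and a few ratings per user would like to learn both the user communities and the rating vector of each community. It often knows something beforehand. Some items are duplicates, some users belong together, and some patterns of opinion never occur. How much data is such knowledge worth?

Yoon, Lee and Suh [1] set up a framework in which this can be asked. There are $n$ users and $m$ items. User $i$ belongs to a community $\sigma(i)\in[K]$, and community $k$ has a feature $u_k\in\{\pm1\}^m$. Two users are joined with probability $\alpha$ if they share a community and $\beta$ otherwise. One also observes

$$N(i,j)=\begin{cases}u_{\sigma(i)}(j)&\text{w.p. }p(1-\theta),\\-u_{\sigma(i)}(j)&\text{w.p. }p\theta,\\0&\text{w.p. }1-p.\end{cases}$$

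All edges and entries are independent. The target $X=(\sigma,u)$ is promised to lie in a *constraint space*.

The main theorem of [1] concerns constraint spaces that are *open*. An open space allows any $o(n)$ users and $o(m)$ items to be altered freely, so none of the three kinds of knowledge above is open. We ask which constraint spaces are solvable when no topological or algebraic assumption is made.

Theorem 1 answers this with a number $\Lambda(\Phi)$ attached to each constraint space $\Phi$. Recovery is possible if $\Lambda(\Phi)>1$, and fails with worst-case error approaching one if $\Lambda(\Phi)<1$. The observation model enters $\Lambda(\Phi)$ only through explicit functions describing a single user or a single item.

Sec. II formulates the problem. Sec. III proves the characterization and applies it to unions and to linear constraints. Sec. IV treats permutation-invariant constraints and gives the algorithm, and Sec. V lists open problems.

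### A. Related works

The model was introduced for two equal communities in [2] and extended in [1]. Later works determine or bound the limit for one structure at a time, such as hierarchical linear relations among features [3] or clustered items [4]. Without constraints, the limit for the communities is a Chernoff–Hellinger divergence [5], [6]. Recovery thresholds for planted subgraphs are studied in [7]–[9], and [7] relates them to expectation thresholds. We know of no earlier characterization that covers arbitrary sets of targets.

Our criterion builds on spread measures [10], [11]. Lemma 5 adapts the planting proof of the spread lemma by Mossel, Niles-Weed, Sun and Zadik [12]. We add reversibility, which handles worst-case error on a set with no symmetry, and site-dependent costs, which give the exact constant.

Our corollaries have relatives for memoryless channels. These are sharp thresholds for decoding [13], the passage from list decoding to unique decoding [14], and the passage from erasures to errors for linear codes [15]. The last is the analogue of Corollary 2(b). The adaptation in Sec. IV resembles adaptation to unknown sparsity in variable selection [16]. The leave-one-out step in Lemma 3 follows [17].

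### B. Notations

- $c_k^X$ is the size of community $k$, and $d_{kl}^X$ is the Hamming distance between $u_k$ and $u_l$.
- $I_r:=p(\sqrt{1-\theta}-\sqrt\theta)^2$.
- $Y$ is the whole observation, and $P_X$ is its law.
- "Whp" means with probability $1-o(1)$.
- $C$ denotes constants that depend only on the constants of the model.
- All $o(\cdot)$ terms are uniform over targets, sites and sets. Thus $o(|T|)$ is bounded by $\varepsilon_n|T|$ for one sequence $\varepsilon_n\to0$.

## II. Problem Formulation

**Definition 1** (parameters). The numbers $K\ge2$, $\theta\in(0,1/2)$ and $c>0$ are fixed. We assume $m=\Theta(n)$ and $\alpha,\beta,p=\Theta(\log n/n)$. These parameters are known to the estimator.

This is the scaling of [1] in which the graph term and both rating terms of its threshold have the same order.

**Definition 2** (targets and sites). A target is *valid* if $c_k^X\ge cn$ and $d_{kl}^X\ge cm$ for all $k\ne l$. A *site* is a user or an item. The *value* $X_e$ of a user $e$ is $\sigma(e)$. The value of an item $e$ is its pattern $(u_k(e))_{k\in[K]}\in\{\pm1\}^K$.

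Thus $Y$ has one independent entry $Y_{ef}$ for every user–user or user–item pair. Its law depends only on $X_e$ and $X_f$.

**Definition 3** (constraint spaces). A *constraint space* is a sequence $\Phi=(\Phi_n)$ of nonempty sets of valid targets, each closed under relabeling of the communities. An estimator, possibly randomized, *succeeds* if it returns a relabeling of $X$. Put

$$P_n^e(\Phi):=\min_{\text{estimators}}\ \max_{X\in\Phi_n}P_X(\text{failure}).$$

We call $\Phi$ *solvable* if $P_n^e(\Phi)\to0$.

This is the criterion of [1], applied to the set of all sequences with $X_n\in\Phi_n$.

## III. Achievability and Information Limit

**Definition 4.** Let

$$f_t(x,y):=(1-t)x+ty-x^{1-t}y^t,\qquad g_t:=1-\theta^t(1-\theta)^{1-t}-\theta^{1-t}(1-\theta)^t.$$

For user values $k\ne l$ and item values $a\ne b$, set

$$\psi^X_{kl}(t):=\frac{c_k^Xf_t(\alpha,\beta)+c_l^Xf_t(\beta,\alpha)+d^X_{kl}\,p\,g_t}{\log n},\qquad 
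\psi^X_{ab}(t):=\frac{p\,g_t}{\log n}\sum_{k:\,a_k\ne b_k}c_k^X .$$

For distinct values $a,b$ of the same kind and $\ell\in\mathbb R$, define the *cost*

$$J^X_{ab}(\ell):=\max_{0\le t\le1}\{t\ell+\psi^X_{ab}(t)\}.$$

Direct calculation gives

$$\psi_{ab}(0)=\psi_{ab}(1)=0,\qquad\psi_{ba}(t)=\psi_{ab}(1-t),\qquad 1/C\le-\psi_{ab}''\le C\ \text{ on }[-1,2].\tag{1}$$

In particular, $\psi_{ab}(1/2)\ge\psi_0$ for a constant $\psi_0>0$. The cost is nonnegative, nondecreasing and 1-Lipschitz in $\ell$.

**Definition 5** (confusion). A *confusion of level* $\lambda\ge0$ in $\Phi$ consists, for infinitely many $n$, of a finitely supported random triple $(X,X',\ell)$. Here $X\ne X'$ lie in $\Phi_n$, and $\ell$ is a real vector indexed by $S:=\{e:X_e\ne X'_e\}$. We require two properties.

1. *Reversibility:* $(X,X',\ell)$ and $(X',X,-\ell)$ have the same law.
2. *Spread:* for every nonempty set $T$ of sites, almost surely,

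$$\mathbb E\Big[\mathbf 1\{T\subset S\}\ n^{\lambda\sum_{e\in T}J^X_{X_eX'_e}(\ell_e)}\ \Big|\ X\Big]\le n^{o(|T|)}.\tag{2}$$

Let $\Lambda(\Phi)$ be the reciprocal of the supremum of all levels, with $\Lambda(\Phi)=\infty$ if no positive level occurs.

**Theorem 1.** *Let $\Phi$ be any constraint space.*

*(a) If $\Phi$ has no confusion of level 1, and in particular if $\Lambda(\Phi)>1$, then $P^e_n(\Phi)\to0$.*

*(b) If $\Lambda(\Phi)<1$, then $\limsup_nP_n^e(\Phi)=1$.*

**Remark 1.** Multiplying $(\alpha,\beta,p)$ by a constant $y$ replaces $J(\ell)$ by $yJ(\ell/y)$, and hence $\Lambda$ by $y\Lambda$. So $1/\Lambda(\Phi)$ is the exact factor by which the data must be scaled to reach the limit.

**Remark 2.** Reversibility and (2) give

$$\Pr(e\in S)\le2\Pr(e\in S,\ \ell_e\ge0)\le n^{-\lambda\psi_0+o(1)}.\tag{3}$$

Here $\psi_0$ may be replaced by any lower bound on the costs $J(0)$ at site $e$. Since $S\neq\emptyset$, summing over $e$ gives $\Lambda(\Phi)\ge\psi_0$.

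*Proof of Theorem 1:* We begin with two estimates used in both directions. Let $X^{e\to a}$ be $X$ with the value at $e$ set to $a$. Define the *score*

$$L_e^{ab}(X,Y):=\log_n\frac{P_{X^{e\to b}}(Y)}{P_{X^{e\to a}}(Y)}=\frac1{\log n}\sum_fh_{ef}(Y_{ef}),$$

where $h_{ef}$ is the log-likelihood ratio of one entry and depends only on $a,b,X_f$. For any two targets, the log-likelihood ratio $h$ of one entry satisfies

$$|h(0)|\le C\log n/n,\qquad|h(y)|\le C\quad(y\ne0).\tag{4}$$

**Lemma 1.** *Let $a=X_e$, $b\ne a$ and $s\in[0,2]$. Let $L$ be $L_e^{ab}(X,Y)$ with a fixed set of $o(n)$ terms omitted. Then $\mathbb E_Xn^{sL}=n^{-\psi_{ab}(s)+o(1)}$. Under the law proportional to $n^{sL}P_X$, we have $\mathbb E|L+\psi'_{ab}(s)|=o(1)$.*

*Proof.* Consider an edge whose probability is $x$ under $a$ and $y$ under $b$. Its log-moment generating function is $-f_s(x,y)+O(\log^2n/n^2)$. For a rating whose mean changes sign it is $-pg_s+O(\log^2n/n^2)$. These expansions also hold after one differentiation in $s$. Summing them gives the first claim and the tilted mean. By (4), the tilted variance of $L$ is $O(1/\log n)$. □

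**Lemma 2.** *Suppose the entries of $Y$ are independent and nonzero with probability $O(\log n/n)$. Let $r_n=o(n)$. Whp, every set $U$ of at most $r_n$ sites contains $o(|U|\log n)$ pairs with a nonzero entry.*

*Proof.* For fixed $\varepsilon>0$, the probability that some such $U$ contains at least $\varepsilon|U|\log n$ of these pairs is at most

$$\sum_{1\le v\le r_n}(n+m)^v\Big(\frac{Cv}{\varepsilon n}\Big)^{\varepsilon v\log n}=o(1).$$

Now let $\varepsilon\to0$ slowly. □

We call such a $Y$ *sparse*. By (4), the pairs inside $U$ then contribute $o(|U|)$ in total to base-$n$ log-likelihood ratios. In particular, if $X'$ differs from $X$ on a set $S$ of at most $r_n$ sites, then

$$\log_n\frac{P_{X'}(Y)}{P_X(Y)}=\sum_{e\in S}L_e^{X_eX'_e}(X,Y)+o(|S|).\tag{5}$$

**Achievability (a):** We build a confusion from two posterior samples. Reversibility requires scores that depend on the data alone.

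**Lemma 3.** *From $Y$ one can compute in polynomial time a target $\tilde X$ and numbers $\hat L_e^{ab}=-\hat L_e^{ba}$ with the following property. For some $\varepsilon_n\to0$ and every valid $X$, whp some relabeling $X^*$ of $X$ satisfies*

$$|\{e:X^*_e\ne\tilde X_e\}|\le\varepsilon_nn,\qquad\max_{e,a,b}|\hat L_e^{ab}-L_e^{ab}(X^*,Y)|\le\varepsilon_n.\tag{6}$$

*Proof.* We use the following consequence of [18, Cor. 3.12 and Rem. 3.13]. An $n\times m$ matrix with independent, centered, bounded entries, whose row and column variance sums are at most $v$, has norm $O(\sqrt v+\sqrt{\log(n+m)})$ whp. Hence $\|N-\mathbb EN\|^2=O(\log n)$ whp. Assume this event.

The matrix $\mathbb EN$ has rank at most $K$ and entries $p(1-2\theta)u_{\sigma(i)}(j)$. The best rank-$K$ approximation of $N$ is within squared Frobenius distance $8K\|N-\mathbb EN\|^2$ of it. So the sign matrix of this approximation has $O(n^2/\log n)$ wrong entries.

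Choose $K$ rows of the sign matrix as centers, minimizing the total Hamming distance from all rows to their nearest center. Every community has a row with $O(n/\log n)$ errors, so the minimum is $O(n^2/\log n)$. Averaging over community $k$ shows that $u_k$ is within $O(n/\log n)$ of some center. These centers are distinct, because the features are $cm$ apart. Each wrongly assigned user accounts for $\Omega(m)$ of the errors or of the total distance. The centers and the assignment therefore form a target $\tilde X$ with $O(n/\log n)$ wrong sites, up to relabeling.

For each site $e$, repeat this with the row or column $e$ of $N$ deleted. Deletion does not increase the norm, so each result $\tilde X^{(e)}$ has the same guarantee. Relabel it to agree best with $\tilde X$, and set $\hat L_e^{ab}:=L_e^{ab}(\tilde X^{(e)},Y)$.

The set of wrong sites of $\tilde X^{(e)}$, under its best alignment with $X$, is independent of the entries $(Y_{ef})_f$. When it has size $O(n/\log n)$, the number of nonzero entries from $e$ into it has mean $O(1)$. This number exceeds $\log n/\sqrt{\log\log n}$ with probability $n^{-\omega(1)}$. A union bound and (4) give (6). □

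**Lemma 4.** *Suppose that, for infinitely many $n$, a triple $(X,X',\ell)$ and an event $\mathcal E$ satisfy the following.*

- *$\Pr(\mathcal E)\ge\rho$ for a constant $\rho>0$, and on $\mathcal E$ the targets are distinct elements of $\Phi_n$.*
- *$(X,X',\ell,\mathbf 1_{\mathcal E})$ and $(X',X,-\ell,\mathbf 1_{\mathcal E})$ have the same finitely supported law.*
- *Inequality (2) holds with $\mathbf 1_{\mathcal E}$ inserted in the expectation.*

*Then $\Phi$ has a confusion of level $\lambda$.*

*Proof.* Start with $\mathcal D$ equal to the support of $X$. While some $x\in\mathcal D$ has $\Pr(\mathcal E,X'\in\mathcal D\mid X=x)<\rho/4$, delete it. By symmetry, this lowers $\Pr(\mathcal E,\ X,X'\in\mathcal D)$ by at most $(\rho/2)\Pr(X=x)$. So this probability is at least $\rho/2$ at the end. Conditioning on $\mathcal E\cap\{X,X'\in\mathcal D\}$ preserves reversibility and multiplies the bound in (2) by at most $4/\rho$. □

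Suppose now that $P^e_n(\Phi)\ge\rho>0$ for infinitely many $n$. By the minimax theorem, some prior on $\Phi_n$ has Bayes error at least $\rho$. We may take it invariant under relabeling. Draw $X$ from this prior, then $Y\sim P_X$, and then an independent sample $X'$ from the posterior. Since $X'$ is itself an estimator, with probability at least $\rho$ it is not a relabeling of $X$.

Let $\mathcal E$ be the event that $X\ne X'$, that both satisfy (6) without relabeling, and that $Y$ is sparse with $r_n=2\varepsilon_nn$. The posterior is invariant under relabeling, so $\Pr(\mathcal E)\ge(\rho-o(1))/(K!)^2$. Put $\ell_e:=\hat L_e^{X_eX'_e}$. The symmetry required by Lemma 4 then holds.

It remains to check the spread. On $\mathcal E$ we have $|S|\le r_n$, so we may assume $|T|\le r_n$. For $e\in T$, let $L_{e,b}$ be $L_e^{X_eb}(X,Y)$ without the terms $f\in T$. By (6), sparsity and the Lipschitz property, on $\mathcal E\cap\{T\subset S\}$,

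$$\sum_{e\in T}J^X_{X_eX'_e}(\ell_e)\le\sum_{e\in T}\max_{b\neq X_e}J^X_{X_eb}(L_{e,b})+o(|T|).$$

Given $X$, the summands on the right are independent.

Let $\mathcal G$ be the grid dividing $[0,1]$ into $\lceil\log n\rceil$ equal parts. Rounding $t$ up when $L\ge0$ and down otherwise shows that

$$n^{J(L)}\le C\sum_{t\in\mathcal G}n^{tL+\psi(t)}.$$

Lemma 1 now gives $\mathbb E_X\,n^{\max_bJ(L_{e,b})}\le n^{o(1)}$. Multiplying over $e\in T$ proves (2) at level 1 with $\mathbf 1_{\mathcal E}$ inserted. Lemma 4 completes the proof of (a).

**Converse (b):** We first show that the noise imitates some member of any well-spread family of alterations.

Fix a valid $X$. A *move* $z$ consists of a set $S$ of sites and, for each $e\in S$, a value $b_e\ne X_e$ and a tilt $s_e\in[0,2]$. With $\psi_e:=\psi^X_{X_eb_e}$, define

$$M_e:=-\psi_e'(s_e),\qquad D_e:=\psi_e(s_e)-s_e\psi_e'(s_e),\qquad S^+:=\{e\in S:s_e>0\}.$$

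**Lemma 5.** *Fix $\delta,\eta>0$ and let $1\le r\le n/\log n$. Let $\nu$ be a finitely supported law on moves with $r\le|S|<2r$, such that*

$$\mathbb E_\nu\big[\mathbf 1\{T\subset S^+\}\,n^{\sum_{e\in T}D_e}\big]\le n^{-\delta|T|}\quad\text{for all }T\neq\emptyset.\tag{7}$$

*Then whp under $P_X$, uniformly in $X,r,\nu$, some move in the support of $\nu$ satisfies*

$$\sum_{e\in S}L_e^{X_eb_e}(X,Y)\ge\sum_{e\in S}M_e-\eta r.$$

*Proof.* We omit $X$ from the scores. For $e\in S^+$, let $L$ be $L_e^{X_eb_e}$ without the terms $f\in S$, and put $R_{z,e}:=n^{s_eL}/\mathbb E_Xn^{s_eL}$. These factors involve disjoint sets of entries. Hence $R_z:=\prod_{e\in S^+}R_{z,e}$ is the density, with respect to $P_X$, of a law $Q_z$ with independent entries. Each entry is still nonzero with probability $O(\log n/n)$.

Let $V\sim Q_z$. The terms omitted from each score have expected total size $O(r/n)$. So Lemma 1 and Markov's inequality show that whp

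$$\sum_{e\in S^+}|\log_nR_{z,e}(V)-D_e|+\sum_{e\in S}|L_e^{X_eb_e}(V)-M_e|\le\varepsilon'_nr,\tag{8}$$

for a suitable $\varepsilon_n'\to0$.

Draw $z\sim\nu$ and $Y\sim P_X$ independently. Obtain $V$ from $Y$ by resampling the entries between $S^+$ and $S^c$ according to $Q_z$. Then draw $\bar z$ from the posterior law of $z$ given $V$. Bars will denote quantities belonging to $\bar z$. Since $(\bar z,V)$ has the same law as $(z,V)$, it also satisfies (8) whp. We show that $\bar z$ is the required move for $Y$.

*The overlap is small.* Fix $\eta_1>0$, and let $T:=\bar S^+\cap S$. The density of $V$ with respect to $P_X$ is $Z:=\sum_z\nu(z)R_z$. Hence $\Pr(Z(V)<\zeta)\le\zeta$, and we take $\zeta:=n^{-\delta\eta_1/2}$.

The posterior weight of $\bar z$ is $\nu(\bar z)R_{\bar z}(V)/Z(V)$. When $(\bar z,V)$ satisfies (8),

$$R_{\bar z}(V)\le n^{\sum_{e\in T}\bar D_e+\varepsilon_n'r}\prod_{e\in\bar S^+\setminus S}R_{\bar z,e}(V).$$

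For fixed $z$ and $\bar z$, the $Q_z$-expectation of the last product factors over entries. A factor equals 1 unless its entry joins $\bar S^+\setminus S$ to $S^+$. There are at most $4r^2$ such entries, and by (4) each has factor $1+O(\log n/n)$. So the expectation is $n^{o(r)}$.

Sum over the at most $4^r$ possible sets $T\subset S$, and apply (7) to $\bar z$. This gives

$$\Pr(|T|\ge\eta_1r)\le o(1)+\zeta+\zeta^{-1}4^r\,n^{-\delta\eta_1r+o(r)}=o(1).$$

*The scores transfer from $V$ to $Y$.* For $e\in\bar S\setminus S$, the entries $Y_{ef}$ and $V_{ef}$ can differ only if $f\in S$. Whp both $Y$ and $V$ are sparse, with $r_n=4n/\log n$. Applying this to $S\cup\bar S$ and using (8) for $\bar z$, we get

$$\sum_{e\in\bar S\setminus S}|L_e^{X_e\bar b_e}(Y)-\bar M_e|=o(r).$$

For the remaining sites we use the independence of $Y$ and $z$. By Lemma 1 at $s=0$, whp

$$\sum_{e\in S}\max_{b\ne X_e}|L_e^{X_eb}(Y)+\psi'_{X_eb}(0)|=o(r).$$

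For $e\in\bar S\cap S$ we have $\bar M_e=-\psi'_{X_e\bar b_e}(0)$ unless $e\in T$, in which case the two differ by at most $C$. The total discrepancy over $\bar S$ is therefore at most $C\eta_1r+o(r)$. Take $\eta_1$ small. □

Now let $(X,X',\ell)$ be a confusion of level $\lambda>1$, and let $\pi$ be the law of $X$. By (3), $|S|\le n/\log n$ whp. We show that, under the prior $\pi$, the true target often has tiny posterior probability.

*Step 1: choice of tilts.* For $e\in S$, let $t_e\in[0,1]$ be the maximizer defining $J_e:=J^X_{X_eX'_e}(\ell_e)$. For a small constant $\tau\le1/3$, define a move by

$$b_e:=X'_e,\qquad s_e:=(1+3\tau)\,t_e\,\mathbf 1\{t_e\ge\tau\}.$$

Write $D(s):=\psi_e(s)-s\psi'_e(s)=\int_0^s-x\psi_e''(x)\,dx$. The optimality of $t_e$ gives $J_e\ge D(t_e)$. By (1),

$$D(t)\ge t^2/C,\qquad D((1+3\tau)t)\le(1+C\tau)D(t).$$

Choose $\tau$ with $1+C\tau<\lambda$. Then, for a constant $\delta>0$,

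$$D_e\le\lambda J_e-2\delta\qquad(e\in S^+).\tag{9}$$

*Step 2: one of the two directions wins.* Mark with a star the quantities built in the same way from the reversed triple $(X',X,-\ell)$. Suppose $|S|\le n/\log n$. Then $\psi^{X'}$ and its derivative are within $o(1)$ of $\psi^X$ and its derivative. By (1), $t_e^*=1-t_e+o(1)$. Since $(1+3\tau)(1-\tau)\ge1+\tau$, it follows that $s_e+s_e^*\ge1+\tau/2$. After decreasing $\delta$ if necessary,

$$M_e+M_e^*=\psi_e'(1-s_e^*)-\psi_e'(s_e)+o(1)\ge2\delta.$$

Define the *advantage*

$$A:=\log_n\frac{\pi(X')}{\pi(X)}+\sum_{e\in S}M_e.$$

The prior terms cancel in $A+A^*$, so $A+A^*\ge2\delta|S|$. By reversibility, the event

$$\mathcal W:=\{A\ge\delta|S|,\ |S|\le n/\log n\}$$

has probability at least $1/2-o(1)$. Hence the set $B:=\{x:\Pr(\mathcal W\mid X=x)\ge1/4\}$ has $\pi(B)\ge1/4$ for large $n$.

*Step 3: the posterior.* Fix $x\in B$. For some power of two $r\le n/\log n$, the event $\mathcal W\cap\{r\le|S|<2r\}$ has probability at least $1/(C\log n)$ given $X=x$. Let $\nu$ be the law of the move conditioned on this event and on $X=x$. Inequalities (2) and (9) imply (7).

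Apply Lemma 5 with $\eta=\delta/4$, and then (5). Whp under $P_x$, some $x'$ satisfies

$$\log_n\frac{\pi(x')P_{x'}(Y)}{\pi(x)P_x(Y)}\ge\delta r-\frac{\delta r}4-o(r)\ge\frac\delta2.$$

Thus the posterior probability of $x$ is whp at most $n^{-\delta/2}$, uniformly over $x\in B$.

Any output counts as a success for at most $K!$ targets. Therefore, for every estimator and every $B'\subset B$,

$$\sum_{x\in B'}\pi(x)P_x(\text{success})\le K!\,n^{-\delta/2}+o(1)\,\pi(B').\tag{10}$$

Taking $B'=B$ proves (b). ∎

### A. Intuitive explanation

A confusion is one step of a reversible random walk on $\Phi_n$. The number $\ell_e$ is the evidence for $X'$ that the noise must produce at site $e$, which happens with probability about $n^{-J(\ell_e)}$. Inequality (2) says that the walk has enough choices to pay this price, for the whole step and for every part of it. Reversibility ensures that the prior cannot favor the truth in both directions.

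The converse of [1] flips one feature bit or swaps two users. Under a general constraint, the relevant steps may change polynomially many sites. The evidence may also have to be shared unequally between the two directions.

### B. Practical aspects

In applications one is seldom sure which constraint holds. A moderate amount of such uncertainty turns out to be free.

**Corollary 1.** *Let $\Phi_n=\bigcup_{j\le M_n}\Phi_{n,j}$ with $M_n=n^{o(1)}$, where each piece is nonempty and closed under relabeling. Then*

$$\Lambda(\Phi)=\inf_{(j_n)}\Lambda\big((\Phi_{n,j_n})_n\big).$$

*Proof.* The inequality "$\le$" is immediate. If it is strict, use Remark 1 to rescale so that $\Lambda(\Phi)<1$ while the infimum exceeds 1. In the converse proof, choose $j_n$ so that $B':=B\cap\Phi_{n,j_n}$ has $\pi(B')\ge1/(4M_n)$. By (10), $(\Phi_{n,j_n})_n$ is not solvable. This contradicts Theorem 1(a). □

Next we consider parity constraints on the items. Let $\mathcal L$ be a nontrivial subgroup of $\{\pm1\}^m$, that is, a binary linear code. The support of a codeword is the set of its $-1$ entries. The *erasure threshold* $q$ is the density at which a random subset of $[m]$, with independent elements, contains a nonempty support with probability $1/2$.

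**Corollary 2.** *Fix $d\ge c$, and suppose two uniform codewords of $\mathcal L$ are whp at distance at least $dm$. Prescribe valid community sizes, the smallest being $c_{\min}$. Let $\Phi_n$ consist of all targets with these sizes whose features lie in $\mathcal L$ and are pairwise at least $dm$ apart. Put*

$$\Lambda_{\mathcal L}:=\liminf_n\frac{c_{\min}I_r}{\log(1/q)}.$$

*(a) If $\Lambda_{\mathcal L}<1$, then $\limsup_nP_n^e(\Phi)=1$.*

*(b) If $\Lambda_{\mathcal L}>1$, and $\max_t\psi_{kl}^X(t)\ge1+\varepsilon$ for a fixed $\varepsilon>0$, all $X\in\Phi_n$ and all $k\neq l$, then $\Phi$ is solvable.*

*Proof.* (a) Draw a random set of density $q$, conditioned to contain a nonempty support, and choose such a support $S$. Then $\Pr(T\subset S)\le2q^{|T|}$.

Independently, let $X$ have fixed communities and independent uniform features from $\mathcal L$. Obtain $X'$ by flipping the feature of a smallest community on $S$, and set $\ell=0$. This triple is reversible. Each changed site has cost $J(0)=c_{\min}I_r/\log n$, so (2) holds at some level above 1 for infinitely many $n$. Apply Lemma 4 with $\mathcal E=\{X,X'\in\Phi_n\}$, and then Theorem 1(b).

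(b) Suppose there is a confusion of level 1. By (3), applied to users with $1+\varepsilon$ in place of $\psi_0$, whp $S$ contains no user. Then some feature changes, so $S$ contains a nonempty support $S_0$.

Taking $t=1/2$ shows that the forward and reverse costs at an item sum to at least $2c_{\min}I_r/\log n$. By Cauchy–Schwarz, reversibility and (2), every nonempty set $T$ of items satisfies

$$\Pr(T\subset S)\le\big(n^{o(1)}e^{-c_{\min}I_r}\big)^{|T|}.$$

The spread lemma [11] states the following. If a random $S_0\subset[m]$ has $\Pr(T\subset S_0)\le x^{|T|}$ for all $T$, then a random set of density $\min\{1,Cx\log m\}$ contains a possible value of $S_0$ with probability at least $1/2$. Applied conditionally on $S$ containing no user, it gives $q\le n^{o(1)}e^{-c_{\min}I_r}$. Since $c_{\min}I_r=\Theta(\log n)$, this contradicts $\Lambda_{\mathcal L}>1$. □

The feature condition $c_{\min}I_r>\log m$ of [1] is thus the case $q=\Theta(1/m)$ of the general condition $c_{\min}I_r>\log(1/q)$.

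## IV. Algorithm and Performance Proof

The estimator behind Theorem 1 knows $\Phi$ and need not be efficient. Both drawbacks disappear when the constraint does not name particular users or items.

**Definition 6.** A constraint space is *symmetric* if each $\Phi_n$ is invariant under all permutations of the users and all permutations of the items. If a value $a$ occurs in $X$, write the number of sites having that value as $n^{\gamma_a}$. Define

$$\Lambda^{\rm sym}(X):=\min_{a\ne b}\ \sup_{0<t<1}\frac{\psi^X_{ab}(t)}{(1-t)\gamma_a+t\gamma_b}.$$

The minimum is over pairs of values of the same kind that both occur in $X$. A zero denominator gives $\infty$.

**Theorem 2.** *For every symmetric $\Phi$,*

$$\Lambda(\Phi)=\liminf_n\ \min_{X\in\Phi_n}\Lambda^{\rm sym}(X).$$

*There is a sequence $\eta_n\to0$, not depending on $\Phi$, with which Algorithm 1 solves every symmetric $\Phi$ having $\Lambda(\Phi)>1$.*

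Take $\Phi_n$ to be the orbit of a single target. The theorem says that the algorithm then has the same limit as an oracle that knows the target up to the order of the users and items.

### A. Comparison with the previous work

When all $2^K$ patterns occur $\Theta(m)$ times, every $\gamma_a$ tends to 1. The formula then becomes $\min_{a\ne b}\max_t\psi_{ab}(t)$. The threshold stated in [1] is the same expression with $t=1/2$.

This choice of $t$ is optimal for items and for communities of equal size. In general, however,

$$\psi'_{kl}(1/2)=\frac{c_l^X-c_k^X}{\log n}\Big(\alpha-\beta-\sqrt{\alpha\beta}\,\log\frac\alpha\beta\Big).$$

So for unequal sizes the converse of [1] must be corrected by maximizing over $t$, in agreement with [5], [6]. The new content of Theorem 2 is its treatment of absent and rare patterns, without knowledge of which they are.

### B. Algorithm Description

For item patterns, let $\kappa_{ab}:=(\psi^X_{ab})'(0)$. This is a weighted Hamming distance, so it is symmetric and satisfies the triangle inequality. Let $\hat\kappa_{ab}$ be the same quantity computed from $\tilde X$.

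**Algorithm 1** (input: $Y$ and a tolerance $\eta$)

1. Compute $\tilde X$ and the scores $\hat L$ of Lemma 3.
2. For each pattern $a$, let $N_a$ count the items $e$ with $\hat L_e^{ba}\ge\hat\kappa_{ab}-\eta$ for all $b\ne a$. Set $\hat\gamma_a:=\log_nN_a$. Discard $a$ if $N_a=0$, or if $\hat\gamma_a\le\hat\gamma_b-\hat\kappa_{ab}+5\eta$ for some $b\ne a$. Keep all user values, with $\hat\gamma_k:=1$.
3. Give each site $e$ a kept value $a$ such that $\hat L_e^{ab}<\hat\gamma_a-\hat\gamma_b$ for every other kept value $b$ of that kind. If there is none, choose arbitrarily.

Step 2 removes a pattern when noise on a more frequent pattern explains its apparent occurrences. The running time is polynomial for fixed $K$.

### C. Performance Proof

*Proof of Theorem 2:* Write $w_{ab}(t):=(1-t)\gamma_a+t\gamma_b$.

**Upper bound on $\Lambda$.** Suppose that, for infinitely many $n$, some target in $\Phi_n$ has occurring values $a\neq b$ with $\lambda\psi_{ab}\le w_{ab}$ on $[0,1]$. Draw $X$ uniformly from its orbit. Obtain $X'$ by swapping the values of a uniform $a$-site $e$ and a uniform $b$-site $f$. Put

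$$\ell_e=-\ell_f:=(\gamma_a-\gamma_b)/\lambda.$$

This triple is reversible. The hypothesis gives $\lambda J_{ab}(\ell_e)\le\gamma_a$ and $\lambda J_{ba}(\ell_f)\le\gamma_b$. The two sites are chosen independently from $n^{\gamma_a}$ and $n^{\gamma_b}$ candidates, so (2) holds. Hence $\Lambda(\Phi)\le1/\lambda$.

**A uniform margin.** Suppose $\Lambda^{\rm sym}(X)>1+\varepsilon$. For each occurring pair, some $t\in(0,1)$ has $\psi_{ab}(t)\ge(1+\varepsilon)w_{ab}(t)$.

If $t<t_0$, then $\psi_{ab}(t_0)/t_0\ge(1-Ct_0)\psi_{ab}(t)/t$ by (1), while $w_{ab}(t)/t$ is nonincreasing. The same argument applies near 1. For a small $t_0=t_0(\varepsilon)$, we can therefore find $t\in[t_0,1-t_0]$ with $\psi_{ab}(t)\ge(1+\varepsilon/2)w_{ab}(t)$. On this interval $\psi_{ab}$ is bounded below. So, for all $\eta\le\eta_0(\varepsilon)$,

$$\max_{0\le t\le 1}\{\psi_{ab}(t)-w_{ab}(t)\}\ge10\eta\quad\text{for all occurring }a\ne b.\tag{11}$$

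Fix a small $\eta$, with $5\eta\le\min_{a\ne b}\kappa_{ab}$. We show that the algorithm succeeds whp, uniformly over valid targets satisfying (11). Since $\psi_{ab}(t)\le t\kappa_{ab}$, (11) implies

$$\gamma_b-\kappa_{ab}\le-10\eta\quad\text{for all occurring patterns }a\ne b.\tag{12}$$

**Estimation of the scores (step 1).** By Lemma 3 we may assume (6), after relabeling. Then $\hat\kappa=\kappa+o(1)$.

**Recovery of the set of patterns (step 2).** By Lemma 1 at $s=0$ and Markov's inequality, whp at least half of the items of each occurring pattern $a$ are counted in $N_a$.

An item of pattern $b\ne a$ can be counted in $N_a$ only if $L_e^{ba}\ge\kappa_{ab}-2\eta$. This has probability at most $n^{-\kappa_{ab}+2\eta}$, because $\mathbb E\,n^{L_e^{ba}}=1$. So whp at most $n^{\gamma_b-\kappa_{ab}+3\eta}$ items of pattern $b$ are counted in $N_a$.

If $a$ occurs, this bound is below 1 by (12), and hence $\hat\gamma_a=\gamma_a+o(1)$. If $a$ is absent and $N_a>0$, then

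$$\hat\gamma_a\le\gamma_b-\kappa_{ab}+4\eta\quad\text{for some occurring }b.\tag{13}$$

Thus every absent pattern is discarded.

Now let $a$ occur. By (12), no occurring pattern causes it to be discarded. If $b$ is absent and $N_b>0$, then (13) gives an occurring $b'$ with

$$\hat\gamma_b-\hat\kappa_{ab}+5\eta\le\gamma_{b'}-\kappa_{bb'}-\kappa_{ab}+9\eta+o(1).$$

If $b'\ne a$, the right side is negative by the triangle inequality and (12). If $b'=a$, it is at most $\gamma_a-\eta+o(1)$. In both cases it is below $\hat\gamma_a$. So exactly the occurring patterns are kept.

**Recovery of all sites (step 3).** A site of value $a$ can be assigned wrongly only if $L_e^{ab}\ge\gamma_a-\gamma_b-\eta$ for some occurring $b\neq a$. By Lemma 1, for each $b$ and any $t\in[0,1]$, the expected number of such sites is at most

$$n^{\gamma_a-t(\gamma_a-\gamma_b-\eta)-\psi_{ab}(t)+o(1)}\le n^{w_{ab}(t)-\psi_{ab}(t)+\eta+o(1)}.$$

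By (11), a suitable $t$ makes this $o(1)$.

The guarantee is uniform for each fixed $\eta$, so it persists for some sequence $\eta_n\to0$. With this sequence, the algorithm solves every $\Phi$ for which the right side of the formula in Theorem 2 exceeds 1. Theorem 1(b) then gives $\Lambda(\Phi)\ge1$ for every such $\Phi$. Both sides of the formula scale linearly with $(\alpha,\beta,p)$, so the remaining inequality follows. ∎

### D. Applications

Consider three large communities and a fourth of size $\varepsilon n$, which on every item follows the majority of the other three. The feature condition of [1] asks for $\varepsilon nI_r>\log m$.

Here any two occurring patterns differ in a large community. So the item condition of Theorem 2 holds once $c_k^XI_r$ exceeds $\log m$ by a constant factor for the three large communities. This lowers the requirement imposed by the features by a factor of order $1/\varepsilon$. Algorithm 1 obtains the gain without being told that any such rule exists.

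## V. Conclusion

We characterized the limit of joint recovery under an arbitrary constraint, and evaluated it for linear and for symmetric constraints. Three problems remain. First, Theorem 1 does not decide the boundary case $\Lambda(\Phi)=1$ in general, nor the width of the transition. Second, $\Lambda(\Phi)$ is a variational quantity, and we do not know for which nonsymmetric constraints it can be computed or attained efficiently. Third, our proofs use a fixed number of communities of linear size, and a growing $K$ would need a replacement for Lemma 3.
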